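\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large\textbf{Reversed on Appeal:\\ Sharp Bounds on the Marginal Treatment Effect with Misclassification}}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:} I derive the sharp identified set for the marginal treatment effect (MTE) function when treatment errors may depend on the instrument and on the outcome. The set is given by explicit inequalities, accommodates arbitrary bounds on the conditional probability of an error, and lies inside the outer set of Possebom (2021). With two instruments, it can identify the MTE at points where that outer set is an interval, under the same assumptions. If the MTE is monotone, Possebom's restriction on derivatives can be replaced by a bound $\alpha$ on the misclassification rate. Under regularity conditions, the resulting bounds are sharp for small $\alpha$, and their width is of order $\alpha^{1/2}$ or $\alpha^{1/3}$, with explicit constants.

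\section{Introduction}

Recorded treatments are often wrong in ways that are related to the instrument. In a judge design, the data may contain the trial ruling, while the punishment is set by the final ruling. If strict judges are reversed more often, the error depends on the very variable that is used for identification.

Possebom (2021, Proposition 2) bounds the marginal treatment effect (MTE) in this situation. If the slopes of the true and the mismeasured propensity scores differ by at most a known factor $c$, the MTE lies between $f/c$ and $cf$, where $f$ is the naive local instrumental variable (LIV) estimand. This is an outer set. The accompanying sharpness result (Proposition G.1 there) is for binary outcomes and matches only the derivative of the outcome regression, not the distribution of the data. Moreover, the bounds need a value for $c$, whereas a researcher is more likely to know how often rulings are appealed or reversed.

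I strengthen this result in three ways.

First, I find the sharp identified set for the whole MTE function, for any integrable outcome and any $c\in[1,\infty]$ (Proposition~\ref{main}). The researcher may add any upper bound on the probability of an error given the outcome, the recorded treatment and the instrument. Such bounds restrict the level of the true propensity score. They also force a minimum number of individuals to change treatment between any two instrument values. I compute this minimum and show that there are no further restrictions. The resulting set is the core of a supermodular function, which yields sharp bounds on local average and policy-relevant treatment effects (Proposition~\ref{policy}).

Second, with several instruments, I show that the level sets of the true propensity score are identified, so that the bounds can be intersected along them (Proposition~\ref{multi}). No new restriction on the errors is needed. The gain can be as large as point identification.

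Third, when the MTE is monotone, I bound it without $c$, using only a bound $\alpha$ on the misclassification rate (Proposition~\ref{roots}). Under testable regularity conditions, these bounds are exactly sharp for all small $\alpha$. Their width is of order $\alpha^{1/2}$ if the rate is bounded for each judge, and of order $\alpha^{1/3}$ if it is bounded only on average.

The closest work besides Possebom (2021) is by Ura (2018) and Ban, Kédagni and Acerenza (2026). Ura obtains sharp bounds with a binary instrument by showing that a total variation distance bounds the share of compliers from below. Tommasi and Zhang (2024) extend this idea to discrete instruments, and I use it in Equation~\eqref{A}. Ban, Kédagni and Acerenza study a continuous instrument that is independent of the error indicator. They give an outer set in general, and functionally sharp bounds when errors are also conditionally independent of the potential outcomes. For errors that depend on the instrument, they give a total variation bound on the MTE. Acerenza (2024) combines their independence assumption with a discrete instrument and smoothness restrictions. I impose neither independence condition, so my results concern the instrument-dependent model and do not sharpen bounds derived under independence. To my knowledge, the sharp set with informative, instrument-dependent error bounds has not been found before.

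Several tools come from elsewhere. Bounds on error probabilities are used by Horowitz and Manski (1995), Kreider and Pepper (2007) and Molinari (2008), and monotone MTEs by Mogstad, Santos and Torgovitsky (2018). The use of random sets and their cores follows Artstein (1983) and Galichon and Henry (2011). The extremal problems behind Proposition~\ref{roots} are one-sided Landau--Kolmogorov problems, of the kind studied by Hörmander (1954).

Section~\ref{Sframe} sets up the model, Section~\ref{Sid} states the results, Section~\ref{Snum} works through an example, and Section~\ref{Sconc} concludes. Appendix~\ref{Sproofs} contains the proofs.

\section{Econometric Framework}\label{Sframe}

The outcome $Y$ and the true treatment $D$ follow the selection model of Heckman, Urzua and Vytlacil (2006):
\[
Y=Y_1D+Y_0(1-D),\qquad D=\one\{U\le P_D(Z)\}.
\]
The data reveal the law of $(Y,T,Z)$, where $T$ is a binary report of $D$. In the court example, $T$ is the trial ruling, $D$ is the final ruling and $Z$ is the judge's strictness. Except in Subsection~\ref{Smulti}, $Z$ takes values in $[0,1]$. Write
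\[
\mu_z=\Prob[Y\in\cdot\mid Z=z],\qquad b_z=\Prob[Y\in\cdot,\,T=1\mid Z=z],
\]
and let $m(z)=\int y\,d\mu_z$ and $P_T(z)=b_z(\mathbb R)$. Throughout, I maintain the following regularity of the observed law: $Z$ has a continuous positive density $q$; the measures $\mu_z$ and $b_z$ are continuous in $z$ in total variation; and $m$ and $P_T$ are finite and continuously differentiable, with $P_T'>0$. The naive LIV estimand is $f=m'/P_T'$.

Measures are ordered setwise. Positive parts, suprema and infima refer to this order, so for a discrete outcome they are computed separately at each value of $y$. The total variation norm is $\|\cdot\|$, which is the total mass for a nonnegative measure.

\begin{assumption}\label{as1}
$Z$ is independent of $(Y_0,Y_1,U)$, $U$ is uniform on $[0,1]$, and $Y_0$ and $Y_1$ are integrable.
\end{assumption}

\begin{assumption}\label{as2}
$P_D\colon[0,1]\to[0,1]$ is absolutely continuous, and $P_D'>0$ almost everywhere.
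\end{assumption}

These conditions correspond to Assumptions 1--5 of Possebom (2021), with the instrument oriented so that it encourages treatment. The target is the MTE function $\theta(z)=\E[Y_1-Y_0\mid U=P_D(z)]$. Since $m(z)=\E[Y_0]+\int_0^{P_D(z)}\E[Y_1-Y_0\mid U=u]\,du$,
\begin{equation}\label{liv}
\theta=m'/P_D'\quad\text{almost everywhere.}
\end{equation}

\begin{assumption}\label{as3}
For a known $c\in[1,\infty]$, $P_T'/c\le P_D'\le cP_T'$ almost everywhere.
\end{assumption}

This is Possebom's Assumption 6, except that $c=\infty$ is allowed. His outer set $\Theta_1$ consists of the functions that lie between $f/c$ and $cf$. For $c=\infty$, let $\Theta_1$ consist of the functions with the same sign as $f$. I identify functions that agree almost everywhere.

\begin{assumption}\label{as4}
For a known function $\varepsilon$ with values in $[0,1]$, $\Prob[T\ne D\mid Y,T,Z]\le\varepsilon(Y,T,Z)$. The following measures are continuous in $z$ in total variation:
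\[
\underline a_z(dy)=(1-\varepsilon(y,1,z))\,b_z(dy),\qquad
\overline a_z(dy)=b_z(dy)+\varepsilon(y,0,z)\,(\mu_z-b_z)(dy).
\]
\end{assumption}

Assumption~\ref{as4} is optional, because it is vacuous when $\varepsilon\equiv1$. A constant $\varepsilon$ caps the reversal probability. Setting $\varepsilon(y,0,z)=0$ says that acquittals are final. If the researcher sees which cases were appealed, but not the result, she can take $\varepsilon$ to be the conditional probability of an appeal. In Possebom's data, 67.3\% of the cases are never appealed.

A function $P$ is \emph{admissible} under a list of assumptions if some joint law of $(Y_0,Y_1,U,Z,T)$ satisfies them with $P_D=P$ and generates the observed law of $(Y,T,Z)$. By \eqref{liv}, the sharp identified set for the MTE function is
\[
\Theta=\{m'/P' : P\text{ is admissible}\}.
\]

\section{Partial Identification of the MTE}\label{Sid}

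\subsection{The Sharp Identified Set}

The outcome distribution can move only because individuals change treatment. To record this movement, let
\begin{equation}\label{A}
A_z=\sup\sum_i(\mu_{z_i}-\mu_{z_{i-1}})^+,\qquad V(z)=\|A_z\|,
\end{equation}
where the supremum is over finite partitions of $[0,z]$. The sums increase under refinement. Hence, if $V(1)<\infty$, then $A_t-A_s$ is the same supremum over partitions of $[s,t]$. In that case, define
\begin{gather*}
L_z=\sup_{s\le z}\,(\underline a_s-A_s),\qquad K_z=\inf_{s\ge z}\,(\overline a_s-A_s),\\
P_L(z)=V(z)+\|L_z\|,\qquad P_U(z)=V(z)+\|K_z\|,\\
\Lambda(s,t)=V(t)-V(s)+\|(L_t-K_s)^+\|\qquad(s<t).
\end{gather*}
All of these objects are functions of the observed law and of $\varepsilon$.

\begin{proposition}[Sharp identified set]\label{main}
Let $P$ satisfy Assumptions \ref{as2} and \ref{as3}. Then $P$ is admissible under Assumptions \ref{as1}--\ref{as4} if and only if
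\begin{enumerate}
\item[(a)] $V(1)<\infty$ and $L_z\le K_z$ for all $z$;
\item[(b)] $P_L(z)\le P(z)\le P_U(z)$ for all $z$;
\item[(c)] $P(t)-P(s)\ge\Lambda(s,t)$ for all $s<t$.
\end{enumerate}
\end{proposition}

\begin{proof}
Necessity follows from the monotonicity of the outcome distribution among the treated. For sufficiency, I assign to each individual an interval of instrument values at which she may enter treatment, and solve a matching problem. See Appendix~\ref{Pmain}.
\end{proof}

Because the result applies to each $P$ separately, it also gives the sharp set when $P_D$ is required to be smooth or parametric. It can be restated in terms of the MTE alone.

\begin{corollary}[Inequalities for the MTE function]\label{cor}
Suppose that (a) holds and $m'\neq0$ almost everywhere. Under Assumptions \ref{as1}--\ref{as4}, $\tilde\theta\in\Theta$ if and only if $\tilde\theta\in\Theta_1$ and
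\[
\Lambda(s,t)\le\int_s^t\frac{m'(z)}{\tilde\theta(z)}\,dz\le P_U(t)-P_L(s)\qquad\text{for all }s<t.
\]
\end{corollary}

\begin{proof}
Let $W(z)=\int_0^z m'/\tilde\theta$. Condition (c) is the left inequality. Some translate of $W$ satisfies (b) if and only if $W(t)-W(s)\le P_U(t)-P_L(s)$ for all $s$ and $t$. For $s=t$ this follows from (a). For $s>t$ it follows from (c), because $\Lambda(t,s)\ge P_L(s)-P_U(t)$.
\end{proof}

To interpret $\Lambda$, set aside the individuals counted in $A$. Among the rest, at least $L_t$ are treated at $t$, and at most $K_s$ are treated at $s$. At each outcome value where $L_t$ exceeds $K_s$, the excess must enter treatment between $s$ and $t$. Slack at another outcome value cannot offset it. For this reason, (c) is in general stronger than level bounds and total variation bounds combined, as Section~\ref{Snum} shows.

The two extreme choices of $\varepsilon$ connect to earlier work. If $\varepsilon\equiv1$, then (a) requires $A_1\le\mu_1$, and (b) and (c) reduce to $P(t)-P(s)\ge V(t)-V(s)$. This is the inequality of Ura (2018), added up along the instrument. If $\varepsilon\equiv0$, then (b) forces $P=P_T$, and (a) becomes
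\begin{equation}\label{HV}
b_z\text{ is nondecreasing and }\mu_z-b_z\text{ is nonincreasing in }z.
\end{equation}
These are the inequalities of Heckman and Vytlacil (2005), shown to be sharp by Kitagawa (2015) and Coulibaly, Hsu, Mourifié and Wan (2024). Proposition~\ref{main} covers every case in between.

I now turn to policy parameters. Suppose that a policy changes the distribution function of $Z$ from $F$ to $F^*\le F$. Its effect per person shifted into treatment is
\begin{equation}\label{prte}
\int w\,dm\Big/\int w\,dP_D,\qquad w=F-F^*.
\end{equation}
The local average treatment effect (LATE) between $s$ and $t$ is the case $w=\one_{(s,t]}$. The numerator is identified, so only the denominator must be bounded.

Let $\Omega=\{-\infty\}\cup(0,1]\cup\{+\infty\}$, where the added points represent those who are always and never treated. Let $\mathcal S$ be the algebra generated by these two points and the intervals $(s,t]$. Each $S\in\mathcal S$ is a finite union of maximal order intervals of $\Omega$. Let $\kappa(S)$ be the sum of the following values over these intervals:
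\[
\kappa((s,t])=\Lambda(s,t),\quad\kappa([-\infty,t])=P_L(t),\quad\kappa((s,+\infty])=1-P_U(s),\quad\kappa(\Omega)=1.
\]
For $c<\infty$, let $\underline Q$ and $\overline Q$ be the measures with densities $P_T'/c$ and $cP_T'$ on $(0,1]$, and with masses $0$ and $1$, respectively, at each added point. Define
\[
\kappa^*(S)=\sup_{B\in\mathcal S}\left\{\kappa(B)+\underline Q(S\setminus B)-\overline Q(B\setminus S)\right\}.
\]
For a bounded function $w$ with finitely many monotone pieces, set $w(\pm\infty)=0$ and
\[
C(w)=\int_0^\infty\kappa^*(\{w>x\})\,dx+\int_{-\infty}^0\left[\kappa^*(\{w>x\})-1\right]dx.
\]
Here each level set is adjusted at finitely many points of $(0,1]$ so that it belongs to $\mathcal S$.

\begin{proposition}[Sharp bounds on policy effects]\label{policy}
Suppose that $c<\infty$ and (a) holds. Under Assumptions \ref{as1}--\ref{as4}, $\Theta$ is nonempty if and only if $\kappa^*(\emptyset)=0$ and $\kappa^*(\Omega)=1$. In that case, the sharp identified set for $\int w\,dP_D$ is $[C(w),-C(-w)]$.
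\end{proposition}

\begin{proof}
The function $\kappa^*$ is supermodular, and its core is the admissible set. See Appendix~\ref{Ppolicy}.
\end{proof}

Substituting this interval in \eqref{prte} gives the sharp set for the policy effect. No proportionality between $P_D$ and $P_T$ is needed. Possebom (2021, Appendix G) uses proportionality to make his bounds on such parameters explicit, and finds that it fails in his data.

\subsection{Several Instruments}\label{Smulti}

Now let $Z$ take values in $[0,1]^M$, with the same regularity of the observed law and with $\partial_jP_T>0$ for all $j$. In place of Assumptions \ref{as2} and \ref{as3}, suppose that
\begin{equation}\label{multias}
P_D\text{ is continuously differentiable and }\partial_jP_D/\partial_jP_T\in[1/c_j,c_j]\text{ for all }j,
\end{equation}
where the constants $c_j<\infty$ are known. Let $f_j=\partial_jm/\partial_jP_T$, and let $I_j(z)$ be the interval with endpoints $f_j(z)/c_j$ and $c_jf_j(z)$. Possebom (2021, Corollary E.1) shows that $\theta(z)\in\bigcap_jI_j(z)$. Write $e=(1,\dots,1)$.

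\begin{proposition}[Intersection along level sets]\label{multi}
Impose Assumptions \ref{as1} and \ref{as4} and condition \eqref{multias}. Suppose that an admissible function exists and that $\nabla m\ne0$ on a dense set. Then the number $\iota(z)\in[0,1]$ defined by $P(\iota(z)e)=P(z)$ is the same for every admissible $P$, and
\begin{equation}\label{inter}
\theta(z)\in\bigcap_{z':\,\iota(z')=\iota(z)}\ \bigcap_{j=1}^M I_j(z').
\end{equation}
Moreover, $P$ is admissible if and only if $P=\varphi\circ\iota$ for a continuously differentiable $\varphi$ such that
\begin{equation}\label{slopes}
\max_{j,\ \iota(z)=t}\frac{\partial_jP_T(z)}{c_j\,\partial_j\iota(z)}\le\varphi'(t)\le\min_{j,\ \iota(z)=t}\frac{c_j\,\partial_jP_T(z)}{\partial_j\iota(z)}\qquad\text{for all }t,
\end{equation}
and (a)--(c) hold for $\varphi$, computed from $\mu_{te}$, $\sup_{\iota(z)=t}\underline a_z$ and $\inf_{\iota(z)=t}\overline a_z$.
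\end{proposition}

\begin{proof}
The gradient of every admissible function is parallel to $\nabla m$. See Appendix~\ref{Pmulti}.
\end{proof}

If $m$ is strictly monotone along the diagonal, then $\iota(z)$ solves $m(te)=m(z)$. Dependence between the errors and the instruments makes $f_j$ vary along a level set, and this variation narrows \eqref{inter}. The next example shows the extreme case, with $\varepsilon\equiv1$.

\begin{example}\label{ex}
Let $Z$ be uniform on $[0,1]^2$, $c_1=c_2=c\in(1,2]$, and $N\ge2$. Let $Y_0=0$, and let $Y_1$ be Bernoulli$(1/4)$ and independent of $U$. Set $T=\one\{U\le P_T(Z)\}$ and
\[
P_D(z)=\tfrac14(1+z_1+z_2),\qquad P_T(z)=\tfrac14\Big(1+\int_0^{z_1}c^{\sin(2\pi Nx)}dx+z_2\Big).
\]
Then $f_1(z)=c^{-\sin(2\pi Nz_1)}/4$ and $f_2=1/4$. At every $z$, the endpoints of $I_1(z)\cap I_2(z)$ differ by a factor of at least $c$. The total variation bound, which is $\theta\le1$, removes nothing. However, if $1/N\le z_1+z_2\le2-1/N$, the level set through $z$ contains points where $f_1=c/4$ and points where $f_1=1/(4c)$. Hence \eqref{inter} identifies $\theta(z)=1/4$.
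\end{example}

\subsection{Bounds Based on the Misclassification Rate}

Return to a scalar instrument, and replace Assumption~\ref{as4} by a weaker type of information.

\begin{assumption}\label{as5}
For a known $\alpha>0$, either \textup{(J)} $\Prob[T\ne D\mid Z]\le\alpha$, or \textup{(O)} $\Prob[T\ne D]\le\alpha$.
\end{assumption}

Version (J) limits the reversal rate of each judge. Version (O) limits only the overall rate, which is what court statistics usually report.

\begin{proposition}[Sharp set under a rate bound]\label{rate}
Suppose that \eqref{HV} holds, and let $P$ satisfy Assumptions \ref{as2} and \ref{as3}. Then $P$ is admissible under Assumptions \ref{as1}--\ref{as3} and \ref{as5} if and only if $P(t)-P(s)\ge V(t)-V(s)$ for all $s<t$, and
\[
\sup_z|P(z)-P_T(z)|\le\alpha\ \text{ under (J)},\qquad \E|P(Z)-P_T(Z)|\le\alpha\ \text{ under (O)}.
\]
\end{proposition}

\begin{proof}
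The errors can be arranged to go in only one direction at each $z$. See Appendix~\ref{Prate}.
\end{proof}

A rate bound restricts the level of $P_D$, but it leaves the slope free to change sharply on a short interval. To bound $\theta$ at a point without $c$, I add a shape restriction.

\begin{assumption}\label{as6}
The function $\theta$ has a nonincreasing version, and $\theta(z)$ denotes the value of such a version.
\end{assumption}

Fix $z_0\in(0,1)$ with $f(z_0)>0$. Negative or nondecreasing MTEs reduce to this case through the transformations $Y\mapsto-Y$ and $(Y,D,T,Z)\mapsto(-Y,1-D,1-T,1-Z)$. Define
\[
\Theta^J_\alpha=\{\vartheta>0:\ m(t)-m(z_0)\le\vartheta\,(P_T(t)-P_T(z_0)+2\alpha)\text{ for all }t\in[0,1]\}.
\]
Next, let $\mathcal N$ be an open interval around $z_0$ on which $m'>0$. Put $X=m(Z)-m(z_0)$ and $X^\pm=\max(\pm X,0)$. For points $z_1<z_2<z_0<z_3<z_4$ in $\mathcal N$, consider the step function
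\[
\sigma=\one_{(z_1,z_2)}-\one_{(z_2,z_3)}+\one_{(z_3,z_4)}.
\]
Let $\Sigma$ be the set of such functions with $\E[\sigma(Z)]=0$, $\E[\sigma(Z)X^+]\ge0$ and $\E[\sigma(Z)X^-]\ge0$. Define
\[
\Theta^O_\alpha=\{\vartheta>0:\ \E[\sigma(Z)Y]\le\vartheta\,(\E[\sigma(Z)T]+\alpha)\text{ for all }\sigma\in\Sigma\}.
\]
Both sets are intervals. Each inequality compares $\vartheta$ with an instrumental variable estimand whose first stage has been shifted by a multiple of $\alpha$.

\begin{proposition}[Bounds without $c$]\label{roots}
\textup{(i)} Under Assumptions \ref{as1}, \ref{as2}, \ref{as5} and \ref{as6}, $\theta(z_0)\in\Theta^J_\alpha$ in version (J), and $\theta(z_0)\in\Theta^O_\alpha$ in version (O).

\textup{(ii)} Suppose that \eqref{HV} holds, that $P_T(1)<1$, and that $f$ is nonincreasing. Suppose also that, near $z_0$, $f$ is continuously differentiable with $f'<0$, and $V(t)-V(s)\le\rho\,(P_T(t)-P_T(s))$ for $s<t$ and some $\rho<1$. Fix any $c\in(1,\infty]$. For all sufficiently small $\alpha$, the sets in (i) are the sharp identified sets for $\theta(z_0)$ under Assumptions \ref{as1}--\ref{as3}, \ref{as5} and \ref{as6}. Each of their interior points is attained by a continuous $\theta$. As $\alpha\to0$, their endpoints are
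\begin{align*}
\text{(J)}\qquad& f\pm2\left(\frac{\alpha\,f\,|f'|}{P_T'}\right)^{1/2}(1+o(1)),\\
\text{(O)}\qquad& f\pm\left(\frac{(1+2\sqrt2)^2}{4}\cdot\frac{\alpha\,f\,(f')^2}{q\,P_T'}\right)^{1/3}(1+o(1)),
\end{align*}
with all functions evaluated at $z_0$.
\end{proposition}

\begin{proof}
The true propensity score is a convex function of $m$. The extreme cases replace the observed score by two line segments. See Appendix~\ref{Proots}.
\end{proof}

For a binary outcome, the condition involving $\rho$ is simply $f(z_0)<1$. The width of $\Theta_1$ at $z_0$ is $(c-1/c)f(z_0)$, however rare the errors are. In contrast, the bounds in Proposition~\ref{roots} collapse to $f(z_0)$ as $\alpha\to0$, even if $c=\infty$.

The result also bears on the choice of $c$. Under random miscoding at rate $\alpha$, the correct constant is $1/(1-2\alpha)$, as in Possebom (2021, Appendices D.3 and H.4). This gives a width of order $\alpha$. When errors may depend on the instrument, the sharp width under the same overall rate is of order $\alpha^{1/3}$. Calibrating $c$ from an overall reversal rate by the random miscoding formula therefore understates the ambiguity.

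\section{Numerical Illustration}\label{Snum}

Let $Z$ be uniform and $Y$ binary. Suppose that, given $Z=z$, the cells $(Y,T)=(1,1)$, $(0,1)$, $(1,0)$ and $(0,0)$ have probabilities $(1+z)/4$, $z/4$, $1/4$ and $(1-z)/2$. Then $P_T(z)=1/4+z/2$, $m(z)=1/2+z/4$ and $f=1/2$. Take $c=1.5$ and $\varepsilon\equiv0.1$.

The measure $A_z$ puts mass $z/4$ on $y=1$. The masses of $L_z$ at $y=1$ and $y=0$ are $0.225$ and $0.225z$. Those of $K_z$ are $0.275$ and $0.05+0.2z$. Therefore
\begin{gather*}
P_L(z)=0.225+0.475z,\qquad P_U(z)=0.325+0.45z,\\
\Lambda(s,t)=0.25(t-s)+(0.225t-0.2s-0.05)^+.
\end{gather*}
It follows that $0.425\le P_D(1)-P_D(0)\le0.55$. The admissible functions $0.3+0.425z$ and $0.225+0.55z$ attain these limits. The table reports the implied bounds on the LATE between $0$ and $1$.

\begin{center}
\begin{tabular}{lc}
\toprule
Restrictions used & Bounds\\
\midrule
Outer set $\Theta_1$ & $[0.333,\ 0.750]$\\
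Adding the total variation inequalities & $[0.333,\ 0.750]$\\
Adding the level bounds (b) & $[0.455,\ 0.667]$\\
Sharp set, Proposition~\ref{main} & $[0.455,\ 0.588]$\\
\bottomrule
\end{tabular}
\end{center}

The third row uses Assumption~\ref{as4}. The fourth row uses no further assumption, and it removes more than a third of the remaining width.

\section{Conclusion}\label{Sconc}

This paper replaces the outer set of Possebom (2021) by the sharp identified set, and shows how to use information on error probabilities when errors depend on the instrument. A second instrument tightens the bounds through the level sets of the outcome regression. A monotone MTE makes the constant $c$ unnecessary.

Some questions remain. Under a rate bound, I prove sharpness only when the data satisfy \eqref{HV}, and the pointwise bounds are shown to be sharp only for small $\alpha$. Part (i) of Proposition~\ref{roots} is valid without these qualifications. I also leave estimation and inference for future work.

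\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Acerenza, S. (2024). Partial identification of marginal treatment effects with discrete instruments and misreported treatment. \emph{Oxford Bulletin of Economics and Statistics} 86. arXiv:2110.06285.
\item Artstein, Z. (1983). Distributions of random sets and random selections. \emph{Israel Journal of Mathematics} 46, 313--324.
\item Ban, K., D. Kédagni, and S. Acerenza (2026). Local average and marginal treatment effects with a misclassified treatment. arXiv:2105.00358, version of June 2026.
\item Coulibaly, M., Y.-C. Hsu, I. Mourifié, and Y. Wan (2024). A sharp test for the judge leniency design. arXiv:2405.06156.
\item Frank, A. and É. Tardos (1988). Generalized polymatroids and submodular flows. \emph{Mathematical Programming} 42, 489--563.
\item Gale, D. (1957). A theorem on flows in networks. \emph{Pacific Journal of Mathematics} 7, 1073--1082.
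\item Galichon, A. and M. Henry (2011). Set identification in models with multiple equilibria. \emph{Review of Economic Studies} 78, 1264--1298.
\item Heckman, J., S. Urzua, and E. Vytlacil (2006). Understanding instrumental variables in models with essential heterogeneity. \emph{Review of Economics and Statistics} 88, 389--432.
\item Heckman, J. and E. Vytlacil (2005). Structural equations, treatment effects, and econometric policy evaluation. \emph{Econometrica} 73, 669--738.
\item Hörmander, L. (1954). A new proof and a generalization of an inequality of Bohr. \emph{Mathematica Scandinavica} 2, 33--45.
\item Horowitz, J. and C. Manski (1995). Identification and robustness with contaminated and corrupted data. \emph{Econometrica} 63, 281--302.
\item Kitagawa, T. (2015). A test for instrument validity. \emph{Econometrica} 83, 2043--2063.
\item Kreider, B. and J. Pepper (2007). Disability and employment: Reevaluating the evidence in light of reporting errors. \emph{Journal of the American Statistical Association} 102, 432--441.
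\item Mogstad, M., A. Santos, and A. Torgovitsky (2018). Using instrumental variables for inference about policy relevant treatment parameters. \emph{Econometrica} 86, 1589--1619.
\item Molinari, F. (2008). Partial identification of probability distributions with misclassified data. \emph{Journal of Econometrics} 144, 81--117.
\item Possebom, V. (2021). Crime and mismeasured punishment: Marginal treatment effect with misclassification. arXiv:2106.00536.
\item Shapley, L. (1971). Cores of convex games. \emph{International Journal of Game Theory} 1, 11--26.
\item Tommasi, D. and L. Zhang (2024). Bounding program benefits when participation is misreported. \emph{Journal of Econometrics} 238.
\item Ura, T. (2018). Heterogeneous treatment effects with mismeasured endogenous treatment. \emph{Quantitative Economics} 9, 1335--1370.
\end{list}}

\appendix
\section{Proofs of the Main Results}\label{Sproofs}

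I use two classical facts about a finite set $G$.

\emph{Supply and demand} (Gale, 1957). Let each nonempty $I\subseteq G$ have a supply $\lambda_I\ge0$, and each $i\in G$ a demand $d_i\ge0$, with equal totals. If $\sum_{I\subseteq S}\lambda_I\le\sum_{i\in S}d_i$ for all $S\subseteq G$, then each $\lambda_I$ can be split among the elements of $I$ so that each $i$ receives exactly $d_i$.

\emph{Convex games} (Shapley, 1971). Let $v$ be supermodular on the subsets of $G$, that is, $v(S\cup S')+v(S\cap S')\ge v(S)+v(S')$, and let $v(\emptyset)=0$. For every chain of subsets, there is an additive $Q\ge v$ that equals $v$ on the chain and on $G$.

\subsection{Two Lemmas}

\begin{lemma}\label{L1}
Let $P$ satisfy Assumption~\ref{as2}, and let $(a_z)$ be a family of measures. The following are equivalent.
\begin{enumerate}
\item[(i)] Some model satisfies Assumption~\ref{as1} with $P_D=P$, generates the law of $(Y,Z)$, and has $a_z=\Prob[Y_1\in\cdot,\,U\le P(z)]$ for all $z$.
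\item[(ii)] $V(1)<\infty$, $0\le a_z\le\mu_z$, $\|a_z\|=P(z)$, and $a_z-A_z$ is nondecreasing.
\end{enumerate}
When they hold, $T$ can be added to the model so that it generates the law of $(Y,T,Z)$ and, for almost every $z$,
\begin{equation}\label{couple}
\begin{aligned}
\Prob[Y\in\cdot,\,T=1,\,D=0\mid Z=z]&=(b_z-a_z)^+,\\
\Prob[Y\in\cdot,\,T=0,\,D=1\mid Z=z]&=(a_z-b_z)^+.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Assume (i), and let $n_z=\Prob[Y_0\in\cdot,\,U>P(z)]$. Both $a_z$ and $n_z$ are continuous in total variation, so $a_z+n_z=\mu_z$ for every $z$. For $s<t$, we have $a_t-a_s\ge0$ and $(a_t-a_s)-(\mu_t-\mu_s)=n_s-n_t\ge0$. Hence $a_t-a_s\ge(\mu_t-\mu_s)^+$. Summing over partitions gives $V(1)\le1$ and $a_t-a_s\ge A_t-A_s$. This proves (ii).

Assume (ii). Since $a_t-a_s\ge A_t-A_s\ge(\mu_t-\mu_s)^+$, the family $a_z$ is nondecreasing and $n_z=\mu_z-a_z$ is nonincreasing. For $u=P(z)$, set $G^1_u=a_z$ and $G^0_u=n_z$. Extend these to $u\in[0,1]$ by linear interpolation to
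\[
G^1_0=0,\qquad G^1_1=a_1+(1-P(1))\mu_0,\qquad G^0_0=n_0+P(0)\mu_0,\qquad G^0_1=0.
\]
Then $G^1_u$ and $G^0_0-G^0_u$ are nondecreasing in $u$ and have mass $u$. Their values on $(-\infty,y]$ are therefore bivariate distribution functions in $(y,u)$, with a uniform second marginal. Take them as the laws of $(Y_1,U)$ and $(Y_0,U)$. Make $Y_0$ and $Y_1$ independent given $U$, and draw $Z$ independently. The laws of $Y_1$ and $Y_0$ are bounded by $\mu_0+\mu_1$ and $2\mu_0$. So both variables are integrable and take values in the support of the observed outcome. The law of $Y$ given $Z=z$ is $a_z+n_z=\mu_z$. This proves (i).

Finally, let $\pi=\Prob[D=1\mid Y,Z]$ in this model, and let $\beta=\Prob[T=1\mid Y,Z]$ in the data. Start from $T=D$ and use independent randomization. If $\pi>\beta$, change $T=1$ to $T=0$ with probability $(\pi-\beta)/\pi$. If $\pi<\beta$, change $T=0$ to $T=1$ with probability $(\beta-\pi)/(1-\pi)$. The result has $\Prob[T=1\mid Y,Z]=\beta$ and satisfies \eqref{couple}.
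\end{proof}

\begin{lemma}\label{L2}
Let $(L_z)$ and $(K_z)$ be nondecreasing families with $0\le L_z\le K_z\le R$, where $R$ is a finite measure. Suppose that a function $H$ satisfies
\[
\|L_z\|\le H(z)\le\|K_z\|,\qquad H(t)-H(s)\ge\|(L_t-K_s)^+\|\quad(s<t).
\]
Then there is a nondecreasing family $(h_z)$ with $L_z\le h_z\le K_z$ and $\|h_z\|=H(z)$.
\end{lemma}

\begin{proof}
First take a grid $0=z_1<\dots<z_n=1$. Within this proof, let $L_i$ and $K_i$ denote the densities of $L_{z_i}$ and $K_{z_i}$ with respect to $R$, chosen so that the order relations hold at every $y$. Let $H_i=H(z_i)$. Add the boundary values $L_0=K_0=0$, $L_{n+1}=K_{n+1}=1$, $H_0=0$ and $H_{n+1}=\|R\|$. For all $0\le i<j\le n+1$, the hypotheses give
\[
\textstyle\int(L_j-K_i)^+\,dR\le H_j-H_i.
\]

Let $\lambda$ be the product of $R$ and Lebesgue measure on $(0,1]$. For $(y,r)\in\mathbb R\times(0,1]$, define
\[
I(y,r)=\{i\in\{1,\dots,n+1\}:\ L_{i-1}(y)<r\le K_i(y)\}.
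\]
This is the interval of integers from $\min\{i:r\le K_i(y)\}$ to $\min\{i:r\le L_i(y)\}$. It is nonempty because $L_i\le K_i$. It lies in $\{i+1,\dots,j\}$ if and only if $K_i(y)<r\le L_j(y)$. Hence
\begin{equation}\label{contain}
\lambda\big(I\subseteq\{i+1,\dots,j\}\big)=\textstyle\int(L_j-K_i)^+\,dR.
\end{equation}
An interval lies in a set $S$ if and only if it lies in one of the maximal intervals of $S$. Therefore $\lambda(I\subseteq S)\le\sum_{i\in S}(H_i-H_{i-1})$ for every $S$, with equality for the full set.

By the supply and demand theorem, we can assign to each $(y,r)$ a random index $N\in I(y,r)$ so that index $i$ receives mass $H_i-H_{i-1}$. Define
\[
h_i(y)=\int_0^1\Prob[N\le i\mid y,r]\,dr.
\]
These functions are nondecreasing in $i$, and $\int h_i\,dR=H_i$. If $r\le L_i(y)$, then $N\le i$. If $N\le i$, then $r\le K_i(y)$. Thus $L_i\le h_i\le K_i$.

To pass to all $z$, note that $\mathcal H=\{h\in L^2(R):0\le h\le1\}$ is weakly compact, so $\mathcal H^{[0,1]}$ is compact in the product topology. For each grid, the families that meet the requirements on that grid form a closed set, and we have shown that it is nonempty. Finitely many grids have a common refinement. Hence all these closed sets have a common element.
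\end{proof}

\subsection{Proof of Proposition~\ref{main}}\label{Pmain}

Suppose that $P$ is admissible, and let $a_z$ be as in Lemma~\ref{L1}(i). For almost every $z$,
\[
a_z=b_z-\Prob[Y\in\cdot,\,T=1,\,D=0\mid Z=z]+\Prob[Y\in\cdot,\,T=0,\,D=1\mid Z=z].
\]
Assumption~\ref{as4} then gives $\underline a_z\le a_z\le\overline a_z$, and continuity extends this to every $z$. By Lemma~\ref{L1}, $V(1)<\infty$ and $h_z=a_z-A_z$ is nondecreasing. Hence $L_z\le h_z\le K_z$, which gives (a). Taking masses gives (b). For $s<t$, the difference $h_t-h_s$ is at least $0$ and at least $L_t-K_s$, so it is at least $(L_t-K_s)^+$. Taking masses gives (c).

Conversely, assume (a)--(c), and let $R=\mu_1-A_1$. The families $L_z$ and $K_z$ are nondecreasing, and
\[
0\le\underline a_0\le L_z\le K_z\le\overline a_1-A_1\le R.
\]
Lemma~\ref{L2}, applied to $H=P-V$, provides a family $(h_z)$. Put $a_z=A_z+h_z$. Then $\|a_z\|=P(z)$ and $0\le\underline a_z\le a_z\le\overline a_z\le\mu_z$. Lemma~\ref{L1} provides a model that generates the law of $(Y,T,Z)$ and satisfies \eqref{couple}. In this model,
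\begin{align*}
(b_z-a_z)^+&\le b_z-\underline a_z=\varepsilon(\cdot,1,z)\,b_z,\\
(a_z-b_z)^+&\le\overline a_z-b_z=\varepsilon(\cdot,0,z)\,(\mu_z-b_z).
\end{align*}
These two inequalities are Assumption~\ref{as4}. \qed

\subsection{Proof of Proposition~\ref{policy}}\label{Ppolicy}

\emph{Step 1: the admissible set is a core.} Associate with $P$ the additive set function $Q$ on $\mathcal S$ given by $Q([-\infty,z])=P(z)$ and $Q(\Omega)=1$. By Proposition~\ref{main}, the admissible functions correspond exactly to the additive $Q$ with
\begin{equation}\label{core}
Q(\Omega)=1,\qquad Q\ge\kappa,\qquad\underline Q\le Q\le\overline Q.
\end{equation}
For an additive $Q$ with $Q(\Omega)=1$, \eqref{core} is equivalent to $Q\ge\kappa^*$. Indeed, \eqref{core} implies $Q\ge\kappa^*$ because $Q(S)=Q(B)+Q(S\setminus B)-Q(B\setminus S)$. Conversely, the choices $B=S$, $B=\emptyset$ and $B=\Omega$ give $Q(S)\ge\kappa(S)$, $Q(S)\ge\underline Q(S)$ and $Q(\Omega\setminus S)\le\overline Q(\Omega\setminus S)$.

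\emph{Step 2: supermodularity.} Given finitely many sets in $\mathcal S$, take a grid that contains their endpoints. In the proof of Lemma~\ref{L2}, identify index $1$ with $-\infty$, index $n+1$ with $+\infty$, and every other index $i$ with $(z_{i-1},z_i]$. By \eqref{contain} and $\|R\|=1-V(1)$,
\[
\kappa(S)=\lambda(I\subseteq S)+\sum_{(z_{i-1},z_i]\subseteq S}\big(V(z_i)-V(z_{i-1})\big).
\]
The indicator $\one\{I\subseteq S\}$ is supermodular in $S$, and the sum is additive. So $\kappa$ is supermodular, and $0\le\kappa\le1$.

The next argument is the standard one for intersecting a core with a box (see Frank and Tardos, 1988). The expression maximized in the definition of $\kappa^*$ is
\[
\Psi(S,B)=\kappa(B)+\underline Q(S)-\overline Q(B)+(\overline Q-\underline Q)(S\cap B).
\]
Since $\overline Q\ge\underline Q$ and the product of two indicators is supermodular,
\[
\Psi(S,B)+\Psi(S',B')\le\Psi(S\cup S',B\cup B')+\Psi(S\cap S',B\cap B').
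\]
Taking suprema over $B$ and $B'$ shows that $\kappa^*$ is supermodular.

\emph{Step 3: attainment.} If an admissible $Q$ exists, then $\kappa\le\kappa^*\le Q$, so $\kappa^*(\emptyset)=0$ and $\kappa^*(\Omega)=1$. Conversely, assume these two equalities and fix a chain in $\mathcal S$. On the finite algebra generated by any grid, Shapley's theorem gives an additive $Q\ge\kappa^*\ge0$ of mass one that equals $\kappa^*$ on the members of the chain in that algebra. By compactness of $[0,1]^{\mathcal S}$, a single additive $Q$ has these properties on all of $\mathcal S$. By Step 1, it corresponds to an admissible $P$.

For every admissible $P$,
\[
\int w\,dP=\int_0^\infty Q(w>x)\,dx+\int_{-\infty}^0[Q(w>x)-1]\,dx\ge C(w).
\]
Equality holds for the $Q$ built from the chain of level sets of $w$. The same argument for $-w$ gives the upper endpoint. Intermediate values are attained because the set \eqref{core} is convex. \qed

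\subsection{Proof of Proposition~\ref{multi}}\label{Pmulti}

Let $P$ be admissible. The function $t\mapsto P(te)$ has a positive derivative and the same range as $P$. So $\iota$ is well defined and continuously differentiable, with positive partial derivatives. In a model with $P_D=P$, the measure $\mu_z$ depends on $z$ only through $P(z)$. Thus $m(z)=m(\iota(z)e)$, and $\nabla m$ is a multiple of $\nabla P$.

Let $\tilde P$ also be admissible. Then $\nabla P$ and $\nabla\tilde P$ are parallel wherever $\nabla m\ne0$, and hence everywhere by continuity. Fix $z$, and let $t=\iota(z)$ be defined from $P$. Write $z-te=v^+-v^-$, using coordinatewise positive and negative parts. If $z\neq te$, both parts are nonzero, because $P$ is strictly increasing in each coordinate.

For $(x,y)\in[0,1]^2$, the point $te+xv^+-yv^-$ lies in the cube. Let $p(x,y)$ be the value of $P$ there. Then $p_x>0$, $p_y<0$ and $p(0,0)=p(1,1)$. In particular, $p(x,1)\le p(0,0)\le p(x,0)$. By the implicit function theorem, $\{p=p(0,0)\}$ is a continuously differentiable curve from $(0,0)$ to $(1,1)$. Since the gradients are parallel, $\tilde P$ is also constant along the corresponding path. Hence $\tilde P(z)=\tilde P(te)$, and $\tilde P$ defines the same $\iota$.

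It follows that $\theta$ is constant on each level set of $\iota$. Since $\theta=\partial_jm/\partial_jP_D\in I_j$ at every point, \eqref{inter} holds.

Every admissible function has the form $\varphi\circ\iota$. For such a function, $\partial_jP=\varphi'(\iota)\,\partial_j\iota$, so \eqref{multias} is equivalent to \eqref{slopes}. Both $\mu_z$ and $a_z$ depend on $z$ only through $t=\iota(z)$. The requirement $\underline a_z\le a_z\le\overline a_z$ for all $z$ therefore becomes
\[
\sup_{\iota(z)=t}\underline a_z\le a_{te}\le\inf_{\iota(z)=t}\overline a_z\qquad\text{for all }t.
\]
The argument in Appendix~\ref{Pmain} now applies to the scalar $t$, in both directions. In its last step, $Z$ is drawn from its observed law and $T$ is added conditionally on $(Y,Z)$, as in Lemma~\ref{L1}. \qed

\subsection{Proof of Proposition~\ref{rate}}\label{Prate}

Necessity follows from Lemma~\ref{L1}, from $|P_D(Z)-P_T(Z)|\le\Prob[T\ne D\mid Z]$, and from continuity.

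For sufficiency, \eqref{HV} gives $b_t-b_s\ge(\mu_t-\mu_s)^+$, and hence $b_t-b_s\ge A_t-A_s$. So $g_z=b_z-A_z$ is nondecreasing and lies between $0$ and $R=\mu_1-A_1$. Its mass $P_T(z)-V(z)$ is continuous, because the increments of $V$ lie between $0$ and those of $P_T$.

Define $\gamma_x=g_z$ when $\|g_z\|=x$. This is unambiguous, since ordered measures with equal mass coincide. Extend $\gamma$ by linear interpolation to $\gamma_0=0$ and $\gamma_{\|R\|}=R$. Then $\gamma_x$ is nondecreasing on $[0,\|R\|]$ and has mass $x$.

The function $P-V$ is nondecreasing, with values in $[0,1-V(1)]=[0,\|R\|]$. Put
\[
a_z=A_z+\gamma_{P(z)-V(z)}.
\]
Since $A_1-A_z\ge\mu_1-\mu_z$, we have $a_z\le A_z+R\le\mu_z$. So Lemma~\ref{L1} applies. The measure $a_z-b_z=\gamma_{P(z)-V(z)}-\gamma_{P_T(z)-V(z)}$ has a single sign. By \eqref{couple}, $\Prob[T\ne D\mid Z=z]=|P(z)-P_T(z)|$ for almost every $z$. This gives Assumption~\ref{as5}. \qed

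\subsection{Proof of Proposition~\ref{roots}}\label{Proots}

On $\mathcal N$, use the coordinate $x=m(z)-m(z_0)$. Write $P_D(z)=\Pi(x)$ and $P_T(z)=\Pi_T(x)$, and abbreviate $\sigma(Z)$ by $\sigma$. By \eqref{liv}, $\Pi'=1/\theta$ and $\Pi_T'=1/f$. Assumption~\ref{as6} implies that $\theta(z_0)>0$, that $\Pi$ is convex, and that $1/\theta(z_0)$ is a subgradient of $\Pi$ at $0$.

\emph{Step 1: validity.} For every $t$, monotonicity of $\theta$ gives
\[
m(t)-m(z_0)=\int_{z_0}^t\theta\,dP_D\le\theta(z_0)\,(P_D(t)-P_D(z_0)).
\]
Under (J), $|P_D-P_T|\le\alpha$. Hence $\theta(z_0)\in\Theta^J_\alpha$.

Under (O), let $\psi(x)=\Pi(x)-\Pi(0)-x/\theta(z_0)$. This function is convex and nonnegative, and it vanishes at $0$. So $\psi(x)/|x|$ is nondecreasing in $|x|$ on each side of $0$. Take $\sigma\in\Sigma$, and let $x_i$ correspond to $z_i$. On each side of $0$, $\sigma$ changes from $-1$ to $+1$ as $|x|$ grows. Thus, on the support of $\sigma$,
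\[
\sigma\,\psi(X)\ge\frac{\psi(x_3)}{x_3}\,\sigma X^++\frac{\psi(x_2)}{|x_2|}\,\sigma X^-.
\]
It follows that $\E[\sigma\psi(X)]\ge0$. Since $\E[\sigma]=0$, this says $\E[\sigma Y]\le\theta(z_0)\E[\sigma D]$. Finally, $\E[\sigma D]\le\E[\sigma T]+\alpha$. This proves (i).

\emph{Step 2: a criterion for admissibility.} Under the conditions of (ii), $\Pi_T$ is twice continuously differentiable near $0$. The variable $X$, restricted to $Z\in\mathcal N$, has a continuous density $g$. With functions of $z$ evaluated at $z_0$,
\begin{equation}\label{const}
\Gamma:=\frac{\Pi_T''(0)}2=\frac{|f'|}{2f^3P_T'}>0,\qquad g(0)=\frac{q}{fP_T'}.
\end{equation}
Below I construct functions $P$ that differ from $P_T$ by a constant, either $0$ or $\alpha$, outside a neighborhood of $z_0$ that shrinks as $\alpha\to0$. In each case, the corresponding $\Pi$ is convex near $0$, and $\Pi'/\Pi_T'\to1$ uniformly.

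For small $\alpha$, such a $P$ satisfies Assumption~\ref{as2} because $P_T(1)<1$, and Assumption~\ref{as3} because $c>1$. Its increments dominate those of $V$, by $\rho<1$ near $z_0$ and by \eqref{HV} elsewhere. The function $m'/P'$ is nonincreasing, because $\Pi$ is convex near $0$ and $f$ is nonincreasing. By Proposition~\ref{rate}, it remains only to check the distance between $P$ and $P_T$.

\emph{Step 3: version (J).} The function $x\Pi_T'(x)-\Pi_T(x)+\Pi_T(0)$ is asymptotic to $\Gamma x^2$ at $0$. For small $\alpha$, it equals $2\alpha$ at two points
\[
x_\pm=\pm(2\alpha/\Gamma)^{1/2}(1+o(1)).
\]
The tangents to $\Pi_T+\alpha$ at these points pass through $(0,\Pi_T(0)-\alpha)$. Let $\Pi$ follow the two tangents on $[x_-,0]$ and $[0,x_+]$, and let $P=P_T+\alpha$ elsewhere.

Then $\Pi$ is convex and $\Pi\le\Pi_T+\alpha$. Also $\Pi\ge\Pi_T-\alpha$, because the convex function $\Pi_T-\alpha$ lies weakly below each segment at both of its ends. So $P$ is admissible. Moreover,
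\[
x_\pm=\frac{\Pi_T(x_\pm)-\Pi_T(0)+2\alpha}{\Pi_T'(x_\pm)}.
\]
The two corresponding inequalities in the definition of $\Theta^J_\alpha$ therefore read $1/\Pi_T'(x_+)\le\vartheta\le1/\Pi_T'(x_-)$. These two numbers are the one-sided limits of $\theta$ at $z_0$ in the constructed model, so every value between them is attained. Together with (i), this proves sharpness.

Finally, $\Pi_T'(x_\pm)=1/f\pm2(2\alpha\Gamma)^{1/2}(1+o(1))$. Inverting and using \eqref{const} gives the expansion.

\emph{Step 4: version (O).} For knots $x_1<x_2<0<x_3<x_4$, let $\ell_-$ be the line that meets $\Pi_T$ at $x_1$ and $x_2$. Let $\ell_+$ be the line that meets it at $x_3$ and $x_4$. I look for knots such that
\begin{equation}\label{system}
\E[\sigma]=0,\qquad\E[\sigma X^-]=0,\qquad\ell_-(0)=\ell_+(0).
\end{equation}
Write $x_i=\delta\xi_i$ with $\xi_3=1$. After rescaling, \eqref{system} depends on $\delta$ only through the functions
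\[
\frac{g(\delta\xi)}{g(0)}\qquad\text{and}\qquad\frac{\Pi_T(\delta\xi)-\Pi_T(0)-\delta\xi\,\Pi_T'(0)}{\Gamma\delta^2}.
\]
They extend continuously to $\delta=0$, where they equal $1$ and $\xi^2$. The derivative of the second function in $\xi$ also extends continuously. Hence the rescaled equations and their derivatives in $(\xi_1,\xi_2,\xi_4)$ are jointly continuous in $\delta$ and the knots. At $\delta=0$, the equations are
\[
-\xi_1+2\xi_2+\xi_4-2=0,\qquad\xi_1^2-2\xi_2^2=0,\qquad\xi_1\xi_2-\xi_4=0.
\]
They are solved by $(\xi_1,\xi_2,\xi_4)=(-2,-\sqrt2,2\sqrt2)$, where the Jacobian determinant is $8+4\sqrt2\ne0$. The implicit function theorem gives a solution of \eqref{system} that is continuous in $\delta$, for small $\delta$. It has $\E[\sigma X^+]=3g(0)\delta^2(1+o(1))>0$. So $\sigma\in\Sigma$ and $\E[\sigma Y]=\E[\sigma X^+]>0$.

Let $\Pi=\ell_-$ on $[x_1,0]$, let $\Pi=\ell_+$ on $[0,x_4]$, and let $P=P_T$ elsewhere. Strict convexity of $\Pi_T$ implies that $\Pi$ is convex, that $\ell_-'<\Pi_T'(0)<\ell_+'$, and that $\Pi-\Pi_T$ has the sign of $\sigma$. Therefore
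\begin{equation}\label{cost}
\alpha(\delta):=\E|P(Z)-P_T(Z)|=\E[\sigma P(Z)]-\E[\sigma T]=\ell_+'\,\E[\sigma Y]-\E[\sigma T],
\end{equation}
where the last equality uses \eqref{system}.

In the rescaled limit, the slope of $\ell_+$ is $1+2\sqrt2$, and $\int\sigma\xi^+d\xi=3$ and $\int\sigma\xi^2d\xi=2+4\sqrt2$. Since $3(1+2\sqrt2)-(2+4\sqrt2)=1+2\sqrt2$,
\[
\alpha(\delta)=(1+2\sqrt2)\,\Gamma g(0)\,\delta^3(1+o(1)),\qquad
\ell_+'=\frac1f+(1+2\sqrt2)\,\Gamma\delta\,(1+o(1)).
\]
By continuity, every small $\alpha$ equals $\alpha(\delta)$ for some small $\delta$. The corresponding $P$ is admissible. By \eqref{cost}, the inequality in $\Theta^O_\alpha$ for this $\sigma$ reads $\vartheta\ge1/\ell_+'$. The one-sided limits of $\theta$ at $z_0$ in this model are $1/\ell_+'$ and $1/\ell_-'>f(z_0)$. So $1/\ell_+'$ is the lower endpoint, and all of $[1/\ell_+',f(z_0)]$ is attained. Eliminating $\delta$ gives
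\[
\left(f-\frac1{\ell_+'}\right)^3=(1+2\sqrt2)^2\,\frac{f^6\,\Gamma^2\,\alpha}{g(0)}\,(1+o(1)).
\]
By \eqref{const}, this is the stated expansion.

For the upper endpoint, impose $\E[\sigma X^+]=0$ in place of $\E[\sigma X^-]=0$, and reflect the construction. The limiting knots are $(-2\sqrt2,-1,\sqrt2,2)$. Now $\E[\sigma Y]=-\E[\sigma X^-]<0$ and $\E[\sigma T]+\alpha=\ell_-'\,\E[\sigma Y]$. The inequality for this $\sigma$ reads $\vartheta\le1/\ell_-'$. All of $[f(z_0),1/\ell_-']$ is attained, and the expansion is the same with the opposite sign.

\emph{Step 5: continuous MTEs.} Let $\vartheta$ be an interior point of either set. For one of the constructed functions, $1/\vartheta$ lies strictly between the one-sided slopes of $\Pi$ at $0$. Replace $P$ by $(1-\tau)P+\tau P_T$ for a small $\tau>0$. This preserves the strict inequalities and leaves slack in the rate constraint.

Each corner of the resulting convex function can be replaced, on an arbitrarily short interval, by a continuously differentiable convex arc. At $0$, the arc can be given any slope strictly between the two one-sided slopes, and I choose $1/\vartheta$. If the intervals are short enough, the rate constraint and the conditions in Step 2 still hold. The resulting MTE is continuous and nonincreasing, and it equals $\vartheta$ at $z_0$. \qed

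\end{document}
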